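\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tOm}{\widetilde{\Omega}}

\begin{document}
\title{Reusable Gradient Estimate with Near-Optimal Trajectory, Task and Round Complexity for Meta Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-based meta reinforcement learning (meta-RL) maximizes the value reached after a policy gradient step computed from $N$ trajectories. Tang (2021) bounded the squared gradient norm of this objective by $\epsilon^2+\cO(1/N)$ after $\cO(\epsilon^{-4})$ iterations, each using new tasks and more than $N$ new trajectories. We determine the optimal dependence on $\epsilon$ of the amount of interaction, up to logarithms and uniformly in $N\le\infty$. (1) We construct a gradient estimate whose data can be reused throughout a ball whose radius does not depend on $N$. (2) With $D$ policy parameters, it gives an algorithm that uses $\tO(D\epsilon^{-3})$ trajectories, $\tO(D\epsilon^{-2})$ tasks and $\cO(\epsilon^{-1})$ rounds of data collection. The error is $\epsilon^2+\cO(1/N^2)$ under Tang's assumptions, and $\epsilon^2$ if the Hessian of the log-policy is Lipschitz. (3) In the latter case, a second algorithm uses $\tO(\epsilon^{-3})$ trajectories in any dimension. (4) For every $N$, none of the exponents $3$, $2$ and $1$ can be lowered, even when the policy class is known and $D=\cO(\log(1/\epsilon))$.
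\end{abstract}

\section{Introduction}

In gradient-based meta-RL \citep{finn}, an agent looks for a policy parameter that performs well on a random task after one policy gradient (PG) step. When that step is computed from $N$ trajectories, one obtains the $N$-sample meta-RL objective \citep{alshedivat,fallah}. The case $N=\infty$ is the MAML objective.

\citet{tang} showed that the usual unbiased gradient estimate for this objective can have variance of order $N$, and introduced the biased linearized score function (LSF) estimate. The main theorem of that paper bounds the expected squared gradient norm by $\epsilon^2+\cO(1/N)$ after $\cO(\epsilon^{-4})$ iterations.

\paragraph{Motivation.} That guarantee reaches accuracy $\epsilon$ only when $N\gtrsim\epsilon^{-2}$, and its budget is then at least of order $\epsilon^{-6}$ trajectories. In ordinary RL, $\cO(\epsilon^{-3})$ trajectories suffice \citep{xu,paczolay}, because importance weights let one trajectory serve at several parameters. In meta-RL the corresponding weight is a product of $N$ ratios, and its variance can grow exponentially with $N$. We ask whether adaptation really makes the problem more expensive, and how many tasks and deployments it requires.

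\paragraph{Scope.} We study one inner step with a fixed step size, and count trajectories, sampled tasks and rounds of data collection. Our algorithms run in polynomial time, but we do not optimize computation.

\paragraph{Summary of results.} Table~\ref{tab} compares the guarantees.
\begin{itemize}
\item \textbf{A reusable estimate.} One data set gives unbiased meta-gradient estimates at all points of a ball. The radius of the ball is independent of $N$ (Sec~\ref{sec:loo} and Sec~\ref{sec:reuse}).
\item \textbf{Three rates from one algorithm.} The algorithm uses $\tO(D\epsilon^{-3})$ trajectories, $\tO(D\epsilon^{-2})$ tasks and $\cO(\epsilon^{-1})$ rounds. Bounds on third derivatives enter these costs only through a logarithm (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item \textbf{A dimension-free rate.} Under the policy assumptions of \citet{fallah}, $\tO(\epsilon^{-3})$ trajectories suffice for all $N$ and $D$ (Theorem~\ref{thm:free}).
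\item \textbf{Matching lower bounds.} All three exponents are optimal for every $N$ and every fixed inner step size. The lower bounds allow arbitrary behavior policies and arbitrary reuse of data (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
 & Smoothness & Squared error & Trajectories & Tasks & Rounds\\
\midrule
\citet{tang} & \ref{as:value} & $\epsilon^2+\cO(1/N)$ & $\cO(N\epsilon^{-4})$ & $\cO(\epsilon^{-4})$ & $\cO(\epsilon^{-4})$\\
Corollary~\ref{cor:main}(a) & \ref{as:value} & $\epsilon^2+\cO(1/N^2)$ & $\tO(D\epsilon^{-3})$ & $\tO(D\epsilon^{-2})$ & $\cO(\epsilon^{-1})$\\
Corollary~\ref{cor:main}(b) & \ref{as:policy} & $\epsilon^2$ & $\tO(D\epsilon^{-3})$ & $\tO(D\epsilon^{-2})$ & $\cO(\epsilon^{-1})$\\
Theorem~\ref{thm:free} & \ref{as:policy} & $\epsilon^2$ & $\tO(\epsilon^{-3})$ & $\tO(\epsilon^{-3})$ & $\cO(\epsilon^{-2})$\\
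Theorem~\ref{thm:lower} & both & $\epsilon^2$ & $\tOm(\epsilon^{-3})$ & $\Omega(\epsilon^{-2})$ & $\tOm(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\caption{Each row uses Assumption~\ref{as:basic} and the listed smoothness assumption. Tildes hide logarithms. The constants in the first row also depend on $D$: the variance bound behind them grows linearly with it. The lower bound on rounds is for algorithms with polynomially many trajectories.}
\label{tab}
\end{table}

\section{Background}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\Ball(c,r)$ is a closed ball, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Task-based Reinforcement Learning}

A task $g\sim p_{\mathcal G}$ is an MDP with horizon $H$. The policy $\pi_\theta(a|s,g)$, $\theta\in\R^D$, is a known positive density. It induces a trajectory law $p_\theta$, where we omit $g$. We write $R(\tau)$ for the return and $V_g(\theta)=\E_{\tau\sim p_\theta}R(\tau)$ for the value. The score $u_\theta(\tau)=\nabla_\theta\log p_\theta(\tau)$ and the ratios $p_{\theta'}(\tau)/p_\theta(\tau)$ can be computed from the policy alone.

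\begin{assumption}\label{as:basic}
For all $g$ and $\tau$, the map $\theta\mapsto\log p_\theta(\tau)$ is twice continuously differentiable, and $|R(\tau)|\le1$, $\|u_\theta(\tau)\|\le1$, $\|\nabla u_\theta(\tau)\|\le1$.
\end{assumption}

The unit bounds are a choice of scale. Suppose that $|R|\le\bar R$, $\|\nabla\log\pi_\theta\|\le G_1$ and $\|\nabla^2\log\pi_\theta\|\le G_2$, as in \citet{tang}, who uses the larger Frobenius norm. Put $G=\max\{HG_1,\sqrt{HG_2}\}$. Replacing $\theta$ by $G\theta$ and $R$ by $R/\bar R$ gives Assumption~\ref{as:basic}. The inner step size $\eta$ then becomes $\eta\bar RG^2$, and the accuracy $\epsilon$ becomes $\epsilon/(\bar RG)$. Assumption~\ref{as:basic} is in force in the whole paper.

\paragraph{Derivatives of the value.} Let $x_\theta=Ru_\theta$ and $h_\theta=R(u_\theta u_\theta^T+\nabla u_\theta)$. Their means under $p_\theta$ are $\nabla V_g(\theta)$ and $\nabla^2V_g(\theta)$. We have
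\begin{equation}\label{eq:basic}
\|x_\theta\|\le1,\qquad \|h_\theta\|\le2,\qquad p_{\theta'}/p_\theta\le e^{\|\theta'-\theta\|},\qquad \|p_{\theta'}-p_\theta\|_1\le\|\theta'-\theta\|.
\end{equation}

\paragraph{Off-policy value estimate.} One trajectory $\tau'\sim p_y$ defines the random function $\hat V_y(z)=R(\tau')p_z(\tau')/p_y(\tau')$. It and its gradient are unbiased for $V_g$ and $\nabla V_g$ at every $z$, and
\begin{equation}\label{eq:vhat}
\max\big\{|\hat V_y(z)|,\ \|\nabla\hat V_y(z)\|,\ \tfrac12\|\nabla^2\hat V_y(z)\|\big\}\le e^{\|z-y\|}.
\end{equation}

\subsection{Meta Reinforcement Learning}

Fix $\eta\ge0$ and put $\kappa=1+\eta$. For trajectories $\tau_1,\dots,\tau_n$, write $R_i,u_i,x_i,h_i$ for the quantities above at $(\theta,\tau_i)$. The sampled and the exact inner updates are
\[
z=\theta+\frac\eta n\sum_{i=1}^nx_i,\qquad \bar z=\theta+\eta\nabla V_g(\theta).
\]
Define $F_n(\theta,g)=\E V_g(z)$ with $\tau_i\sim p_\theta$ i.i.d., and $F_\infty(\theta,g)=V_g(\bar z)$. Their gradients are $J_n(\theta,g)$ and $J_\infty(\theta,g)$. Dropping $g$ means averaging over $p_{\mathcal G}$. Given $N\in\{1,2,\dots\}\cup\{\infty\}$, the aim is to make $\|J_N(\theta)\|$ small.

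\paragraph{Score function (SF) estimate.} For a function $v$, let
\[
\Psi^{\rm SF}_n(\theta;v)=v(z)\sum_{i=1}^nu_i+\Big(I+\frac\eta n\sum_{i=1}^nR_i\nabla u_i\Big)\nabla v(z).
\]
Differentiation under the integral gives $\E\Psi_n^{\rm SF}(\theta;V_g)=J_n(\theta,g)$.

\paragraph{Interaction model.} An algorithm may draw tasks from $p_{\mathcal G}$ and run any policy on any task it has drawn. It observes whole trajectories. A \emph{round} is a batch of trajectories whose tasks and policies are chosen before any trajectory in the batch is seen.

\section{Leave-One-Out Form of the Meta-Gradient}\label{sec:loo}

The point $z-\eta x_i/n$ does not depend on $\tau_i$, so its value can serve as a baseline for $u_i$. This is the leave-one-out idea of \citet{mnih}. It gives
\begin{equation}\label{eq:loo}
\Psi_n(\theta;v)=\sum_{i=1}^n\Big[v(z)-v\Big(z-\frac\eta nx_i\Big)\Big]u_i+\Big(I+\frac\eta n\sum_{i=1}^nR_i\nabla u_i\Big)\nabla v(z).
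\end{equation}
Linearizing each bracket at $z$ recovers the LSF estimate. Since $\E u_i=0$, we have $\E\Psi_n(\theta;V_g)=J_n(\theta,g)$. We also put $\Psi_\infty(\theta;v)=(I+\eta\nabla^2V_g(\theta))\nabla v(\bar z)$, so that $\Psi_\infty(\theta;V_g)=J_\infty(\theta,g)$. These formulas show that
\begin{equation}\label{eq:bounded}
\|J_N(\theta,g)\|\le2\kappa\qquad\text{for all }N\le\infty.
\end{equation}

\begin{lemma}\label{lem:expand}
Fix $g$, $\theta$ and a twice continuously differentiable $v$. Let $\tau_i\sim p_\theta$ be i.i.d.
\begin{enumerate}
\item[(i)] Suppose $n\ge\kappa^2$ and $\max\{\|\nabla v(z')\|,\frac12\|\nabla^2v(z')\|\}\le we^{\|z'-\bar z\|}$ for all $z'$. Then $\|\Psi_n-\Psi_\infty\|_{L^2}\le Cw\kappa^2/\sqrt n$.
\item[(ii)] Suppose that on $\Ball(\theta,\eta)$ the Hessian of $v$ is bounded by $w$ and is $w$-Lipschitz. Then there is a mean-zero function $\psi$ such that, for every $n\ge1$,
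\[
\Big\|\Psi_n-\Psi_\infty-\frac1n\sum_{i=1}^n\psi(\tau_i)\Big\|_{L^2}\le Cw\kappa^3/n.
\]
\end{enumerate}
\end{lemma}

Taking $v=V_g$ in part (i) gives
\begin{equation}\label{eq:trunc}
\|J_n(\theta,g)-J_\infty(\theta,g)\|\le C\kappa^2/\sqrt n\qquad(n\ge\kappa^2).
\end{equation}
It is therefore enough to work with a finite batch size $N_*\le N$ of order at most $\kappa^4\epsilon^{-2}$.

\section{Reusable Gradient Estimate}\label{sec:reuse}

We now collect data at a center $c$ and use it at every $\theta\in\Ball(c,r)$, where $r=1/(2\kappa^2)$.

Starting from $N_*$, halve and round up until the result is at most $2\kappa^2$. List the sizes as $n_0<\dots<n_K=N_*$. Then $K+1\le C\log(2N_*)$, and all sizes exceed $\kappa^2$ if $K\ge1$. As in multilevel Monte-Carlo \citep{giles}, write
\begin{equation}\label{eq:levels}
J_{N_*}=\sum_{\ell=0}^K\mu_\ell,\qquad \mu_0=J_{n_0},\qquad \mu_\ell=J_{n_\ell}-J_{n_{\ell-1}}.
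\end{equation}
A \emph{record} of level $\ell$ is a set of trajectories on one task. It defines a random vector field $Y_\ell$ on $\Ball(c,r)$ as follows.

\paragraph{Level $0$: reweighting.} Draw $n_0$ trajectories $\tau_i$ from $p_c$. Let $y$ be the inner update of $c$ computed from them, and draw $\tau'\sim p_y$. Set
\[
Y_0(\theta)=\Big(\prod_{i=1}^{n_0}\frac{p_\theta(\tau_i)}{p_c(\tau_i)}\Big)\Psi^{\rm SF}_{n_0}(\theta;\hat V_y).
\]

\paragraph{Level $\ell\ge1$: thinning.} Let $n=n_\ell$. Draw a pool of $2n-1$ trajectories $\tau_i$ from $p_c$, each with an independent uniform mark $\beta_i\in[0,1]$. Compute an inner update $y$ of $c$ from $n$ further trajectories, and draw $\tau'\sim p_y$. To evaluate the record at $\theta$, keep the pool trajectories for which
\[
\beta_i\le\frac{p_\theta(\tau_i)}{2p_c(\tau_i)}.
\]
If fewer than $n$ are kept, set $Y_\ell(\theta)=0$. Otherwise set
\[
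Y_\ell(\theta)=2\big[\Psi_{n_\ell}(\theta;\hat V_y)-\Psi_{n_{\ell-1}}(\theta;\hat V_y)\big],
\]
where the two terms use the first $n_\ell$ and the first $n_{\ell-1}$ kept trajectories.

\paragraph{Properties of the estimate.} Thinning produces an exactly on-policy batch with probability $1/2$, whatever $n$ and $\theta$ are. So no long product of weights occurs.

\begin{proposition}\label{prop:record}
A record of level $\ell$ takes two rounds and at most $3n_\ell$ trajectories. For every $\theta\in\Ball(c,r)$,
\[
\E Y_\ell(\theta)=\mu_\ell(\theta,g),\qquad \E\|Y_\ell(\theta)\|^2\le C\kappa^4/n_\ell.
\]
\end{proposition}

Cost times variance is thus at most $C\kappa^4$ on every level. Thinning makes the fields discontinuous in $\theta$. We handle this by keeping the iterates on a lattice.

\section{Discussion on prior work}

\paragraph{Convergence of meta-RL.} \citet{fallah} analyze stochastic gradient ascent with the SF estimate, using the reward-to-go form of the inner step. Their guarantee has no error floor, but its constants grow polynomially with $N$. \citet{feng} bound the bias due to inner loop sampling and reduce it empirically with off-policy data. For the MAML objective in a federated setting, \citet{beik} prove a bias of order $1/n$ with inner batches of size $n$. They obtain $\cO(\epsilon^{-5})$ trajectories per agent in our normalization. Proposition~\ref{prop:smooth}(a) is the analogous second-order bound for $J_N$. We know of no earlier $\epsilon^{-3}$ trajectory bound for meta-RL that is uniform in $N$.

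\paragraph{Reuse of data.} ProMP \citep{rothfuss} takes several meta-gradient steps per batch using likelihood ratios. \citet{mandel} use rejection sampling of logged episodes to simulate a learning algorithm. Our analysis also uses uniform convergence of gradients \citep{mei}, a vector median of means \citep{hsu}, and averaging over a small ball \citep{lin}. The records of Sec~\ref{sec:reuse} are what allow these tools to work uniformly in $N$.

\paragraph{Variance reduction.} Theorem~\ref{thm:free} uses the SPIDER recursion \citep{fang}, with short steps to control importance weights as in \citet{zhang}. \citet{hu} combine multilevel estimates with such recursions for nested objectives. The additional difficulty here is that the law of the whole inner batch moves with $\theta$.

\paragraph{Lower bounds.} \citet{arjevani} prove an $\epsilon^{-3}$ bound for stochastic gradient oracles in high dimension. \citet{paczolay} obtain one for a policy optimization model that hides states and actions, and note that it does not apply directly to MDP interaction. \citet{zhou} study round complexity for derivative oracles. Our construction borrows the ideas of a hidden path \citep{vavasis,bubeck} and of a periodic landscape \citep{hollender}. It must also withstand observed trajectories and a random inner step that is much larger than $\epsilon$.

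\section{Convergence Analysis with Reusable Gradient Estimate}

\subsection{Full Algorithm and Key Assumptions}

Assumption~\ref{as:basic} gives no modulus of continuity for $J_N$. We therefore first consider
\[
J_N^\delta(\theta)=\E J_N(\theta+\zeta),\qquad \zeta\text{ uniform in }\Ball(0,\delta).
\]
The radius $\delta$ will affect the amount of interaction only through $\log(1/\delta)$.

The inputs are $\epsilon\in(0,1)$, $\delta\in(0,r/2]$ and a failure probability $\nu\in(0,1)$. For a large absolute constant $C_1$, set
\begin{gather*}
\Lambda=D\log\frac{\kappa D}{\epsilon\delta}+\log\frac1\nu,\qquad N_*=\min\Big\{N,\Big\lceil\frac{C_1\kappa^4}{\epsilon^2}\Big\rceil\Big\},\qquad \alpha=\frac{\epsilon\delta}{16\kappa D},\\
B=\Big\lceil\frac{C_1\kappa^2\Lambda}{\epsilon^2}\Big\rceil,\qquad m_\ell=\Big\lceil\frac{C_1(K+1)\kappa^4}{n_\ell\epsilon^2}\Big\rceil,\qquad S=\lceil C_1\Lambda\rceil.
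\end{gather*}
The algorithm draws $B$ tasks once. A \emph{group} at $c$ consists of $m_\ell$ independent records of each level $\ell$. Each record uses a uniformly chosen one of the $B$ tasks and has its own offset $\zeta$. The estimate of the group at $\theta\in\Ball(c,r/2)$ is
\[
\sum_{\ell=0}^K\frac1{m_\ell}\sum_{j=1}^{m_\ell}Y_{\ell,j}(\theta+\zeta_{\ell,j}).
\]
The \emph{median} of $S$ vectors is the one among them that is the center of the smallest ball containing more than half of them.

\begin{algorithm}[h]
\caption{$N$-sample meta-RL with reusable gradient estimate}\label{alg}
\begin{algorithmic}
\STATE Draw $B$ tasks. Set $\theta=\theta_1$ and $\mathbb L=\theta_1+\frac{\alpha}{5\sqrt D}\mathbb Z^D$.
\LOOP
\STATE \textbf{Collect.} Start a phase: set $c=\theta$ and collect $S$ independent groups at $c$.
\WHILE{$\|\theta-c\|\le r/2$}
\STATE \textbf{Estimate.} Let $\hat J$ be the median of the group estimates at $\theta$. If $\|\hat J\|\le\epsilon/2$, return $\theta$.
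\STATE \textbf{Update.} Move $\theta$ to a point of $\mathbb L$ nearest to $\theta+\alpha\hat J/\|\hat J\|$.
\STATE If the total length of all moves exceeds $10/\epsilon$, return $\theta$.
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

To pass from $J_N^\delta$ to $J_N$ we use one of two assumptions. The first is that of \citet{tang}, and the second is that of \citet{fallah}.

\begin{assumption}\label{as:value}
For all $g$, the Hessian $\nabla^2V_g$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:policy}
For all $g$ and $\tau$, the map $\theta\mapsto\nabla u_\theta(\tau)$ is $\rho$-Lipschitz.
\end{assumption}

Under Assumption~\ref{as:policy}, $h_\theta$ is $(2+\rho)$-Lipschitz. By Eqn~\ref{eq:basic}, Assumption~\ref{as:value} then holds with $L=4+\rho$.

\subsection{Performance Guarantee}

\begin{proposition}\label{prop:smooth}
(a) Under Assumption~\ref{as:value}, $J_\infty$ is $(8\kappa^2+\kappa L)$-Lipschitz, and $\|J_N-J_\infty\|\le C(1+L)\kappa^3/N$ for all $N$. (b) Under Assumption~\ref{as:policy}, $J_N$ is $C\kappa(\kappa+\rho)$-Lipschitz for all $N\le\infty$.
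\end{proposition}

The main theorem needs neither of these two assumptions.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:basic}, for every $N\le\infty$, Algorithm~\ref{alg} returns $\hat\theta$ with $\|J_N^\delta(\hat\theta)\|\le\epsilon$ with probability at least $1-\nu$. On every run it uses at most
\[
\frac{C\kappa^6\Lambda\log^2(2N_*)}{\epsilon^3}\ \text{trajectories},\qquad \frac{C\kappa^2\Lambda}{\epsilon^2}\ \text{tasks},\qquad \frac{C\kappa^2}{\epsilon}\ \text{rounds}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Each of the following is achieved with $\tO(\kappa^6D\epsilon^{-3})$ trajectories, $\tO(\kappa^2D\epsilon^{-2})$ tasks and $\cO(\kappa^2\epsilon^{-1})$ rounds. The hidden factors are polylogarithmic in $\kappa$, $D$, $1/\epsilon$ and $1+L$ or $1+\rho$, and do not depend on $N$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:value}, a single output satisfies $\E\|J_N(\hat\theta)\|^2\le\epsilon^2+C(1+L)^2\kappa^6/N^2$ for all $N\le\infty$.
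\item[(b)] Under Assumption~\ref{as:policy}, for any given $N\le\infty$, the output satisfies $\E\|J_N(\hat\theta)\|^2\le\epsilon^2$.
\end{enumerate}
\end{corollary}

For the MAML objective, part (a) lowers the trajectory bound of \citet{tang} from $\epsilon^{-6}$ to $\epsilon^{-3}$, up to logarithms and under the same assumptions. In case (b) the factor $D$ can be removed from the trajectory bound, at the price of larger exponents for tasks and rounds.

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:policy}, for every $N\le\infty$ and $\epsilon\in(0,1)$, the algorithm of Appendix~\ref{app:free} achieves $\E\|J_N(\hat\theta)\|^2\le\epsilon^2$. It uses at most $C'\epsilon^{-2}$ rounds and
\[
C'\epsilon^{-3}\log^2\big(2\min\{N,1/\epsilon\}\big)
\]
trajectories, where $C'$ depends only on $\eta$ and $\rho$.
\end{theorem}

Unlike the constants in Theorem~\ref{thm:main}, our $C'$ is exponential in $\eta$.

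\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $\eta\ge0$ and $k\ge3$. There are $c_0,\epsilon_0>0$, depending only on $\eta$ and $k$, such that the following holds for all $\epsilon\le\epsilon_0$ and all $N\le\infty$. Suppose an algorithm returns $\hat\theta$ with $\|J_N(\hat\theta)\|\le\epsilon$, with probability at least $2/3$, on every problem with $D\le Ck\log(1/\epsilon)$ that satisfies Assumptions~\ref{as:basic}, \ref{as:value} and~\ref{as:policy} with $L=7$ and $\rho=3$. Then in the worst case:
\begin{enumerate}
\item[(i)] it uses at least $c_0\epsilon^{-3}/\log^{15}(1/\epsilon)$ trajectories;
\item[(ii)] if it is limited to $\epsilon^{-k}$ trajectories, it uses at least $c_0\epsilon^{-1}/\log^5(1/\epsilon)$ rounds;
\item[(iii)] it draws at least $c_0\epsilon^{-2}$ tasks.
\end{enumerate}
\end{theorem}

By Markov's inequality, the same bounds apply to algorithms with $\E\|J_N(\hat\theta)\|^2\le\epsilon^2/3$. Since the dimension is logarithmic, they match Corollary~\ref{cor:main} up to logarithms.

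The proof of (i) and (ii) uses a bandit problem in which $J_N(\theta)$ is a positively weighted integral of reward gradients around $\theta$, for every $N$. It then suffices to hide the places where these gradients have no common ascent direction. We put them at the end of about $1/\epsilon$ chambers. Locating the exit of each chamber costs about $\epsilon^{-2}$ trajectories.

\section{Conclusion}

For one-step meta-RL, the optimal exponents of $1/\epsilon$ are $3$ for trajectories, $2$ for tasks and $1$ for rounds, and one algorithm attains them together. The size of the inner batch does not change them.

Two questions remain open. We have not shown that the linear dependence on $D$ in Theorem~\ref{thm:main} is necessary. Also, under Assumption~\ref{as:value} alone and for finite $N$, our guarantee without a floor concerns $J_N^\delta$. We do not know whether the term $\cO(1/N^2)$ for $J_N$ itself can be removed in that setting.

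\appendix

\section{Useful Inequalities}

\paragraph{Concentration of vector means.} Let $\bar X$ be the mean of $n$ i.i.d.\ vectors of norm at most $1$. Then $\E\|\bar X-\E\bar X\|\le1/\sqrt n$, and changing one vector changes $\|\bar X-\E\bar X\|$ by at most $2/n$. The bounded differences inequality gives
\begin{equation}\label{eq:conc}
\mathbb P\big(\sqrt n\|\bar X-\E\bar X\|\ge1+s\big)\le e^{-s^2/2}\qquad(s\ge0).
\end{equation}
Apply this to $\Delta=z-\bar z$ and integrate the tail. We obtain $\E\|\Delta\|^4\le C\eta^4/n^2$ for every $n$, and
\begin{equation}\label{eq:moments}
\E e^{2\|\Delta\|}\le C,\qquad \E\big[\|\Delta\|^2e^{2\|\Delta\|}\big]\le C\eta^2/n\qquad(n\ge\kappa^2).
\end{equation}

\paragraph{Median.} Suppose more than half of some vectors are within $a$ of a point. Then their median is within $3a$ of that point. Indeed, its ball has radius at most $2a$ and contains one of the close vectors.

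\paragraph{Divergences.} We use ${\rm KL}\le\chi^2$ and Pinsker's inequality ${\rm TV}\le\sqrt{{\rm KL}/2}$.

\section{Proof of the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:expand}}

Put $A=I+\eta\nabla^2V_g(\theta)$, $\mathcal E=\frac\eta n\sum_i(h_i-\nabla^2V_g(\theta))$ and $\Delta=z-\bar z$. Note that $\|A+\mathcal E\|\le2\kappa$. Expanding each bracket of Eqn~\ref{eq:loo} at $z$ gives
\[
\Psi_n=(A+\mathcal E)\nabla v(z)+e_1,\qquad \|e_1\|\le\frac{\eta^2}{2n}\sup\|\nabla^2v\|.
\]
The supremum is over the segments from $z$ to the points $z-\eta x_i/n$. Hence
\begin{equation}\label{eq:decomp}
\Psi_n-\Psi_\infty=\mathcal E\nabla v(\bar z)+(A+\mathcal E)\big(\nabla v(z)-\nabla v(\bar z)\big)+e_1.
\end{equation}

(i) The first term is a mean of centered i.i.d.\ vectors, with $L^2$ norm at most $2\eta w/\sqrt n$. The second has norm at most $4\kappa w\|\Delta\|e^{\|\Delta\|}$. Since $\eta/n\le1$, the third has norm at most $w\eta^2e^{1+\|\Delta\|}/n$. The claim follows from Eqn~\ref{eq:moments}.

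(ii) All the points involved lie in $\Ball(\theta,\eta)$. Let $Q=\nabla^2v(\bar z)$. Then $\nabla v(z)-\nabla v(\bar z)=Q\Delta+e_2$ with $\|e_2\|\le w\|\Delta\|^2/2$, and Eqn~\ref{eq:decomp} becomes
\[
\Psi_n-\Psi_\infty=\big[\mathcal E\nabla v(\bar z)+AQ\Delta\big]+\mathcal EQ\Delta+(A+\mathcal E)e_2+e_1.
\]
The bracket equals $\frac1n\sum_i\psi(\tau_i)$, where
\[
\psi=\eta\big(h_\theta-\nabla^2V_g(\theta)\big)\nabla v(\bar z)+\eta AQ\big(x_\theta-\nabla V_g(\theta)\big).
\]
The last two terms have $L^2$ norm at most $Cw\kappa^3/n$. Finally, $\mathcal EQ\Delta=\eta^2n^{-2}\sum_{i,j}a_{ij}$, where $a_{ij}=(h_i-\E h_i)Q(x_j-\E x_j)$ and $\|a_{ij}\|\le8w$. The diagonal sum has norm at most $8wn$. Two off-diagonal terms are orthogonal in $L^2$ unless they have the same unordered index pair, because otherwise some index occurs exactly once. So the off-diagonal sum has $L^2$ norm at most $8\sqrt2\,wn$. \qed

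\subsection{Proof of Proposition~\ref{prop:record}}

All trajectories except $\tau'$ are collected in the first round, and the count is immediate from the construction.

\paragraph{Level $0$.} Averaging over $\tau'$ replaces $\hat V_y$ by $V_g$. The weight $W=\prod_ip_\theta(\tau_i)/p_c(\tau_i)$ then changes the law of the $\tau_i$ to $p_\theta$. This gives the mean. Next, $W\le e^{n_0r}\le e$. For fixed trajectories $z$ is $\kappa$-Lipschitz in $\theta$, so $\|z-y\|\le\kappa r\le1/2$. Under $p_\theta$ the $u_i$ are independent and centered. By Eqn~\ref{eq:vhat},
\[
\E\|Y_0(\theta)\|^2\le e^2\,\E_{\tau_i\sim p_\theta}\Big(\Big\|\sum_iu_i\Big\|+\kappa\Big)^2\le2e^2(n_0+\kappa^2)\le C\kappa^4/n_0.
\]

\paragraph{Level $\ell\ge1$.} The threshold $p_\theta/(2p_c)$ is at most $e^{1/2}/2<1$. So each pool trajectory is kept independently with probability exactly $1/2$. Given which ones are kept, they are i.i.d.\ with law $p_\theta$ and independent of $(y,\tau')$. By symmetry, at least $n$ of the $2n-1$ are kept with probability exactly $1/2$. Since $\Psi_n$ is linear in $v$, the mean is $\mu_\ell(\theta,g)$.

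Condition on $(y,\tau')$. By Eqn~\ref{eq:vhat}, Lemma~\ref{lem:expand}(i) applies to $v=\hat V_y$ with $w=e^{\|y-\bar z\|}$, for both batch sizes. The term $\Psi_\infty$ cancels in the difference, and $n_{\ell-1}\ge n_\ell/2$. So the conditional second moment is at most $Cw^2\kappa^4/n_\ell$. The exact inner updates of $\theta$ and $c$ are within $2\kappa r\le1$ of each other. Eqn~\ref{eq:moments} at $c$ therefore gives $\E w^2\le C$. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

(a) The map $\theta\mapsto\bar z$ is $2\kappa$-Lipschitz, so the first claim follows from $J_\infty(\theta,g)=(I+\eta\nabla^2V_g(\theta))\nabla V_g(\bar z)$. For the second, take expectations in Lemma~\ref{lem:expand}(ii) with $v=V_g$ and $w=2+L$.

(b) Rewrite Eqn~\ref{eq:loo} as
\begin{equation}\label{eq:integral}
\Psi_n(\theta;v)=\frac1n\sum_{i=1}^n\Big[\eta u_i\int_0^1\Big\langle x_i,\nabla v\Big(z-\frac{s\eta}nx_i\Big)\Big\rangle ds+(I+\eta R_i\nabla u_i)\nabla v(z)\Big],
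\end{equation}
and take $v=V_g$. For fixed trajectories, the arguments of $\nabla v$ are $\kappa$-Lipschitz in $\theta$. Hence $\Psi_n$ is $C\kappa(\kappa+\rho)$-Lipschitz in $\theta$. Replacing one trajectory changes its own bracket by at most $C\kappa$ and moves the arguments in the other brackets by at most $2\eta/n$. So it changes $\Psi_n$ by at most $C\kappa^2/n$. Now change the laws of the $n$ trajectories from $p_\theta$ to $p_{\theta'}$, one at a time. By Eqn~\ref{eq:basic}, the mean changes by at most $C\kappa^2\|\theta-\theta'\|$ in total. This proves the claim for finite $N$, and Eqn~\ref{eq:trunc} extends it to $N=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Cost.} Every phase except the last contains moves of total length more than $r/2$. By the stopping rule, there are at most $1+40\kappa^2/\epsilon$ phases. Each takes two rounds and at most
\[
S\sum_\ell3n_\ell m_\ell\le C\Lambda(K+1)^2\kappa^4/\epsilon^2
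\]
trajectories. Only the initial $B$ tasks are used.

\paragraph{Accuracy of the estimates.} Estimates are computed only on $\mathbb L_0=\mathbb L\cap\Ball(\theta_1,10/\epsilon)$. This is a deterministic set, and
\[
\log|\mathbb L_0|\le D\log\Big(1+\frac{100\sqrt D}{\alpha\epsilon}\Big)\le CD\log\frac{\kappa D}{\epsilon\delta}.
\]
We bound three errors, taking $C_1$ large. First, Eqn~\ref{eq:trunc} gives $\|J_N^\delta-J_{N_*}^\delta\|\le\epsilon/30$ everywhere.

Second, let $\bar J(\theta)$ be the average of $\E_\zeta J_{N_*}(\theta+\zeta,g)$ over the $B$ tasks. Use Eqn~\ref{eq:bounded}, Eqn~\ref{eq:conc} and a union bound. With probability at least $1-\nu/2$, we have $\|\bar J-J^\delta_{N_*}\|\le\epsilon/30$ on all of $\mathbb L_0$.

Third, condition on the tasks and on everything before a given phase, and fix $\theta\in\mathbb L_0\cap\Ball(c,r/2)$. The points $\theta+\zeta_{\ell,j}$ lie in $\Ball(c,r)$. By Proposition~\ref{prop:record}, the $S$ group estimates are independent, with mean $\bar J(\theta)$ and variance at most
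\[
\sum_\ell\frac{C\kappa^4}{n_\ell m_\ell}\le\frac{C\epsilon^2}{C_1},
\]
where $C$ does not depend on $C_1$. So each is within $\epsilon/90$ of $\bar J(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\epsilon/30$ except with probability $e^{-S/8}$. A union bound over all such $\theta$ and all phases costs at most $\nu/2$.

Thus, with probability at least $1-\nu$, every estimate that the algorithm computes satisfies $\|\hat J-J_N^\delta(\theta)\|\le\epsilon/10$. We work on this event.

\paragraph{Progress.} Two balls of radius $\delta$ whose centers are at distance $s\le2\delta$ contain a common ball of radius $\delta-s/2$. Their uniform densities therefore differ by at most $Ds/\delta$ in $L^1$. By Eqn~\ref{eq:bounded}, $J_N^\delta$ is $\beta$-Lipschitz with $\beta=2\kappa D/\delta=\epsilon/(8\alpha)$. It is the gradient of $F_N^\delta(\theta)=\E F_N(\theta+\zeta)\in[-1,1]$.

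A move has the form $\Delta=\alpha(\hat J/\|\hat J\|+e)$, where $\|e\|\le1/10$ and $\|\hat J\|>\epsilon/2$. Hence
\[
F_N^\delta(\theta+\Delta)-F_N^\delta(\theta)\ge0.9\alpha\frac\epsilon2-1.1\alpha\frac\epsilon{10}-\frac\beta2(1.1\alpha)^2\ge\frac{\alpha\epsilon}4\ge\frac{\epsilon\|\Delta\|}5.
\]
The total length thus never exceeds $10/\epsilon$. Each move has length at least $0.9\alpha$, so the algorithm stops, and it does so because $\|\hat J\|\le\epsilon/2$. Then $\|J_N^\delta(\hat\theta)\|\le0.6\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Suppose $J_N$ is $\beta'$-Lipschitz. Run Algorithm~\ref{alg} with accuracy $\epsilon/4$, $\delta=\min\{r/2,\epsilon/(4\beta')\}$ and $\nu=\epsilon^2/(16\kappa^2)$. On success $\|J_N(\hat\theta)\|\le\epsilon/2$. By Eqn~\ref{eq:bounded}, $\E\|J_N(\hat\theta)\|^2\le\epsilon^2/2$. Proposition~\ref{prop:smooth}(b) now gives (b). For (a), apply this with $N=\infty$, and use Proposition~\ref{prop:smooth}(a) and $\|J_N\|^2\le2\|J_\infty\|^2+2\|J_N-J_\infty\|^2$. \qed

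\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Here $C'$ denotes constants depending only on $\eta$ and $\rho$. By Proposition~\ref{prop:smooth}(a), we can choose $N_*=\min\{N,\lceil C'/\epsilon\rceil\}$ with $\|J_N-J_{N_*}\|\le\epsilon/10$. Use Eqn~\ref{eq:levels}, now halving all the way to $n_0=1$.

\paragraph{Estimates.} A sample of level $\ell$ at $c$ consists of a fresh task and independent trajectories $\tau_1,\dots,\tau_{n_\ell},\tau'$ from $p_c$. The last one defines $\hat V_c$. Let $X_0(\theta)=\Psi_1(\theta;\hat V_c)$. For $\ell\ge1$, let $X_\ell(\theta)$ be $\Psi_{n_\ell}(\theta;\hat V_c)$ minus the average of $\Psi_{n_{\ell-1}}(\theta;\hat V_c)$ over the $n_\ell$ cyclic windows of $n_{\ell-1}$ consecutive trajectories. Then $\E X_\ell(c)=\mu_\ell(c)$.

On $\Ball(c,1+\eta)$, the gradient and Hessian of $\hat V_c$ are bounded by $C'$ and are $C'$-Lipschitz. Every trajectory lies in the same number of windows. So for $\ell\ge1$, both $\Psi_\infty$ and the $\psi$ terms of Lemma~\ref{lem:expand}(ii) cancel in $X_\ell(c)$. As $X_0$ is bounded, we get $\E\|X_\ell(c)\|^2\le C'/n_\ell^2$ for all $\ell$. By Eqn~\ref{eq:integral}, $X_\ell$ is $C'$-Lipschitz on $\Ball(c,1)$.

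Let $\|\theta-c\|\le\alpha\le1/N_*$, and put $W=\prod_{i\le n_\ell}p_\theta(\tau_i)/p_c(\tau_i)$. Then $W\le e$ and $|W-1|\le2n_\ell\alpha$. The vector
\[
X'_\ell=WX_\ell(\theta)-X_\ell(c)=W\big(X_\ell(\theta)-X_\ell(c)\big)+(W-1)X_\ell(c)
\]
has mean $\mu_\ell(\theta)-\mu_\ell(c)$. The factor $n_\ell$ in $|W-1|$ cancels against the size of $X_\ell(c)$, so $\E\|X'_\ell\|^2\le C'\alpha^2$.

\paragraph{Algorithm.} For a large integer $C_2=C_2(\eta,\rho)$, set
\[
\alpha=\epsilon/C_2,\qquad T=2\lceil C_2/(\alpha\epsilon)\rceil,\qquad M=C_2(K+1),\qquad q_\ell=\lceil1/(n_\ell\epsilon)\rceil.
\]
Start from any $\theta_0$. At each time $t=0,\dots,T-1$, update an estimate $\hat\mu_\ell$ for every level with fresh samples:
\begin{itemize}
\item If $q_\ell$ divides $t$, reset $\hat\mu_\ell$ to the mean of $Mq_\ell^2$ copies of $X_\ell(c)$ with $c=\theta_t$.
\item Otherwise, add to $\hat\mu_\ell$ the mean of $Mq_\ell$ copies of $X'_\ell$ with $c=\theta_{t-1}$ and $\theta=\theta_t$.
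\end{itemize}
Put $\hat J_t=\sum_\ell\hat\mu_\ell$ and $\theta_{t+1}=\theta_t+\alpha\hat J_t/\|\hat J_t\|$, with no move if $\hat J_t=0$. Return $\theta_{\hat t}$, where $\hat t$ is uniform among the $T/2$ times with the smallest $\|\hat J_t\|$.

\paragraph{Analysis.} The error $e_t=\hat J_t-J_{N_*}(\theta_t)$ is the sum of the centered batch means since the last reset of each level. The schedule is deterministic, and these terms are orthogonal in $L^2$. So for large $C_2$,
\[
\E\|e_t\|^2\le\sum_\ell\Big(\frac{C'}{n_\ell^2Mq_\ell^2}+q_\ell\frac{C'\alpha^2}{Mq_\ell}\Big)\le(\epsilon/20)^2.
\]
By Proposition~\ref{prop:smooth}(b), step $t$ increases $F_{N_*}$ by at least $\alpha(\|\hat J_t\|-\|e_t\|)-C'\alpha^2$. Summing gives
\[
\frac1T\sum_t\|\hat J_t\|\le\frac2{\alpha T}+C'\alpha+\frac1T\sum_t\|e_t\|.
\]
The right side has $L^2$ norm at most $\epsilon/10$. By the choice of $\hat t$, $\|\hat J_{\hat t}\|$ is at most twice the left side, and $\E\|e_{\hat t}\|^2\le2(\epsilon/20)^2$. Therefore
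\[
\|J_N(\theta_{\hat t})\|_{L^2}\le\epsilon/5+\sqrt2\,\epsilon/20+\epsilon/10\le\epsilon.
\]
Level $\ell$ uses at most $6TMn_\ell q_\ell\le C'TM/\epsilon$ trajectories. The total is at most $C'(K+1)^2\epsilon^{-3}$, collected in $T$ rounds. \qed

\section{Proof of the Lower Bounds}

We may assume $\eta\le1/4$. For larger $\eta$, multiply all rewards by $1/(4\eta)$. This gives $1/(4\eta)$ times the objective with step size $1/4$. Auxiliary symbols such as $x,y,z$ have new meanings in this appendix.

\subsection{A Bandit Problem with a Positive Kernel}

There is one task, and $H=2$. The first action is $a\in\R^D$. The next state is $1$ with probability $f(a)$ and $0$ otherwise, and the return equals that state. Only $f$ is unknown. The second action does not depend on $\theta$. The first is $a=\theta+\xi$, where $\xi$ has density
\[
\varphi(\xi)\propto e^{-l(\xi)},\qquad l(\xi)=\sqrt{D+\|\xi\|^2}.
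\]
The score is $u(\xi)=\xi/l$, and $\nabla_\theta u=-(I-uu^T)/l$. The next derivative is a sum of three tensors, each of Frobenius norm at most $\sqrt D/l^2\le1$. So the assumptions of Theorem~\ref{thm:lower} hold.

Since $\|\xi\|\le l\le\|\xi\|+\sqrt D$, a change of scale gives $\E e^{\|\xi\|/2}\le e^{\sqrt D}2^D\le e^{2D}$. Hence
\begin{equation}\label{eq:tail}
\mathbb P(\|\xi\|>6D)\le e^{-D}.
\end{equation}

\begin{lemma}\label{lem:positive}
Let $f:\R^D\to[0,1]$ be Lipschitz. For every $N\le\infty$ and $\theta$, there is a function $w$ with values in $[1/2,2]$ such that
\[
J_N(\theta)=\int\nabla f(\theta+\xi)\,w(\xi)\,\varphi(\xi)\,d\xi.
\]
\end{lemma}
\begin{proof}
Let $N<\infty$. Put $f_i=f(\theta+\xi_i)$ and $\Delta=\frac\eta N\sum_iR_iu(\xi_i)$. Then
\[
F_N(\theta)=\E_{\xi_1,\dots,\xi_N}\sum_{R\in\{0,1\}^N}\prod_if_i^{R_i}(1-f_i)^{1-R_i}\int f(\theta+\xi)\varphi(\xi-\Delta)\,d\xi.
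\]
Here $\theta$ occurs only inside $f$. We may differentiate under the integrals, by Rademacher's theorem and dominated convergence. By symmetry in $i$, the formula holds with
\[
w(\xi)=\E\frac{\varphi(\xi-\Delta)}{\varphi(\xi)}+N\,\E\Big[V\Big(\theta+\Delta'+\frac\eta Nu(\xi)\Big)-V(\theta+\Delta')\Big],
\]
where $\Delta'$ omits the first term of $\Delta$. For $N=\infty$, we have $\Delta=\eta\int f(\theta+\xi)u(\xi)\varphi(\xi)d\xi$, and the chain rule gives
\[
w(\xi)=\frac{\varphi(\xi-\Delta)}{\varphi(\xi)}+\eta\langle u(\xi),\nabla V(\theta+\Delta)\rangle.
\]
In both cases the first term lies in $[e^{-\eta},e^\eta]$ and the second in $[-\eta,\eta]$. Finally, $e^{-1/4}-1/4>1/2$ and $e^{1/4}+1/4<2$.
\end{proof}

\subsection{A Hidden Chain of Chambers}

Let $d$ exceed a large absolute constant, let $T\ge1$ be an integer, and put $M=50dT$. Call a Lipschitz function \emph{sloped} at a point if its derivative along some fixed unit vector is at least $1/d$ almost everywhere on the ball of radius $1/d$ around that point. We will modify
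\[
b(t,y)=|t|+\|y\|_1,\qquad (t,y)\in\R\times\R^d,
\]
so that it is sloped everywhere except at a hidden place.

Let $\omega_0,\dots,\omega_{T-1}$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and put $c_j=10\sum_{i<j}\omega_i$. For $0\le j<T$, \emph{stage} $j$ is the range $t=d(10j+\sigma)$ with $0\le\sigma\le10$. In stage $j$ let $\gamma(t)=c_j+\sigma\omega_j$. Extend $\gamma$ by constants to $t<0$ and $t>10dT$. It is $1/d$-Lipschitz. Define penalties for leaving a tube and a chamber:
\begin{align*}
P_1&=(\|y-\gamma(t)\|-1)_++(t/d-10T)_+,\\
P_2&=(\|y-c_j\|-1-\sigma)_++4(\sigma-5)_+\qquad\text{in stage }j.
\end{align*}
Let $P=\min\{P_1,P_2\}$ in the stages and $P=P_1$ elsewhere. The triangle inequality gives $P_2\le P_1$ for $\sigma\le5$, and $P=P_1$ for $\sigma\in\{0,10\}$. In particular $P$ is continuous. Set
\[
q=-2d-2t+d\|y-\gamma(t)\|+MP,\qquad \Phi=\min\{b,q\},\qquad \mathcal D=\{q\le b\}.
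\]
Write $q_i$ for $q$ with $P_i$ in place of $P$. The function $\Phi$ is $3M$-Lipschitz.

For $t\ge0$ we have $\|y\|\le P_i+11T$ and $t\le d(10T+P_i)$. Dropping the term $d\|y-\gamma(t)\|$ gives
\begin{equation}\label{eq:wall}
q_i-b\ge(M-4d)P_i-43dT,\qquad\text{so }q_i>b\text{ whenever }P_i\ge1.
\end{equation}
For $t<0$ we have $q-b\ge|t|-2d+MP$. Consequently
\begin{equation}\label{eq:support}
P<1\text{ on }\mathcal D,\qquad \mathcal D\subset[-M,M]^{d+1},\qquad 0\le b-\Phi\le M.
\end{equation}

Define the cones
\[
Z_j=\big\{y:\langle\omega_j,y-c_j\rangle>\tfrac12\|y-c_j\|\big\}.
\]
The cone $Z_j$ contains $\Ball(c_j+\sigma\omega_j,0.86\sigma)$ for every $\sigma>0$. If $y$ is chosen from $\omega_0,\dots,\omega_{j-1}$ and independent randomness, Hoeffding's inequality gives
\begin{equation}\label{eq:cone}
\mathbb P(y\in Z_j)\le e^{-d/8}.
\end{equation}

\begin{lemma}\label{lem:slope}
If $y\notin Z_{T-1}$, then $\Phi$ is sloped at $(t,y)$.
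\end{lemma}
\begin{proof}
Let $\mathcal B$ be the ball of radius $1/d$ around $(t,y)$, and put $p=y-\gamma(t)$. At any $(t',y')\in\mathcal B$, the vector $p'=y'-\gamma(t')$ satisfies $\|p'-p\|\le2/d$.

Suppose $\mathcal B$ misses $\mathcal D$. Since $q<0$ on $[-1/d,1/d]^{d+1}$, some coordinate of $(t,y)$ exceeds $1/d$ in absolute value. On $\mathcal B$, the function $\Phi=b$ has constant slope $\pm1$ in that coordinate.

Now suppose $\mathcal B$ meets $\mathcal D$. At a common point $P<1$, so $\|p'\|\le22$ and $\|p\|\le23$. If $\mathcal B$ also met $\{t'\ge10dT\}$, the common point would satisfy $P_1<1$, because $P_2>1$ near the end of a stage. This would give $\|y-c_T\|\le3$ and $y\in Z_{T-1}$. So $t'<10dT$ on $\mathcal B$.

\emph{Case $\|p\|\le1/2$.} On $\mathcal B$ we have $P=0$ and $\partial_tq\le-1$. If $t<-1/d$, then also $\partial_tb=-1$ on $\mathcal B$. Otherwise $q<0\le b$ on $\mathcal B$. In both situations the direction $(-1,0)$ works.

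\emph{Case $\|p\|>1/2$.} Let $\varsigma$ be the sign of $t$ if $|t|>1/d$, and $0$ otherwise. We bound derivatives along $e=(24\varsigma\sqrt d,p)$ almost everywhere on $\mathcal B$.
\begin{itemize}
\item If $\varsigma\ne0$, the derivative of $b$ is at least $24\sqrt d-23\sqrt d$. If $\varsigma=0$, then $\|p-y'\|\le2/d$, and the derivative is $\langle p,\operatorname{sign}y'\rangle\ge\|y'\|_1-2/\sqrt d\ge1/4$.
\item The function $q-MP$ has $y$-gradient $d\,p'/\|p'\|$ and $t$-derivative in $[-3,-1]$. Its derivative along $e$ is at least $d/2-4-72\sqrt d\ge1/4$.
\item Where $(\|y'-\gamma(t')\|-1)_+$ or $(\|y'-c_j\|-1-\sigma)_+$ is positive, its $y$-gradient is a unit vector whose inner product with $p'$ is at least $1$. Its $t$-derivative is at most $1/d$ in absolute value. So its derivative along $e$ is at least $1-2/d-24/\sqrt d\ge0$. The term $4(\sigma-5)_+$ is nondecreasing in $t$ within a stage, and vanishes on $\mathcal B$ unless $\varsigma=1$.
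\end{itemize}
Almost everywhere, the gradient of a minimum of Lipschitz functions is the gradient of one of them. So $P$ has nonnegative derivative along $e$, and $\Phi$ has derivative at least $1/4$. Since $\|e\|\le25\sqrt d$, the slope is at least $1/(100\sqrt d)\ge1/d$.
\end{proof}

\begin{lemma}\label{lem:local}
For each $j<T$ there are functions $\Phi_j$ and $\bar\Phi_j$, both between $b-M$ and $b$, with the following properties.
\begin{enumerate}
\item[(i)] $\Phi_j$ depends only on $\omega_0,\dots,\omega_j$, and $\Phi_j(t,y)=\Phi(t,y)$ whenever $y\notin\bigcup_{i\ge j}Z_i$.
\item[(ii)] $\bar\Phi_j$ depends only on $\omega_0,\dots,\omega_{j-1}$, and $|\Phi_j-\bar\Phi_j|\le10d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi_j$ equal $\Phi$ before stage $j$, $\min\{b,q_2\}$ in stage $j$, and $b$ afterwards. Obtain $\bar\Phi_j$ by replacing $\gamma(t)$ with $c_j$ in stage $j$. The dependence claims and the bound $10d$ follow. The bounds by $b-M$ and $b$ follow as in Eqn~\ref{eq:wall} and Eqn~\ref{eq:support}.

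Let $y\notin\bigcup_{i\ge j}Z_i$, and consider a stage $i\ge j$. If $\sigma\le5$, then $q_2\le q_1$. If $\sigma>5$, then $y\notin Z_i$ gives $\|y-\gamma(t)\|>4$, so $q_1>b$ by Eqn~\ref{eq:wall}. Thus $\Phi=\min\{b,q_2\}$ in stage $i$. If $i>j$, then $y\notin Z_{i-1}$ also gives $\|y-c_i\|>8$. Hence $P_2\ge2$ and $\Phi=b$. After the last stage, $\|y-c_T\|>8$ gives $P_1>1$, and again $\Phi=b$.
\end{proof}

\subsection{The Reward Function}

A bounded reward function has many near-stationary points, and all of them must be hidden. Let $D=2d+1$ and
\[
U_0(x)=\sum_{i=1}^D\operatorname{dist}(x_i,20M\mathbb Z).
\]
Call the points $o\in10M\mathbb Z^D$ \emph{corners}. For $\|x-o\|_\infty\le10M$ we have $U_0(x)=U_0(o)+\sum_is_i|x_i-o_i|$, with signs $s_i=\pm1$. At least $d+1$ of these signs share a value $s$. At each corner fix $d+1$ such coordinates, call them $(t,y)$, and write $x-o=(t,y,z)$.

Let $\chi(z)\in[0,1]$ be $1/(2M)$-Lipschitz, equal to $1$ for $\|z\|\le M$ and to $0$ for $\|z\|\ge3M$. Using the corner nearest to $x$, with a fixed rule for ties, define
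\[
U(x)=U_0(x)+s\chi(z)(\Phi-b)(t,y),\qquad f(a)=\frac12+\frac{U\big(a/(6Dd)\big)}{44DM}.
\]
By Eqn~\ref{eq:support}, each correction is supported in $\|x-o\|_\infty\le3M$, well inside the cell of its corner. So $U$ is $4M$-Lipschitz and $|U|\le11DM$. Thus $f$ is $1$-Lipschitz with values in $[1/4,3/4]$. Write $y(a)$ for the $y$-coordinates of $a/(6Dd)$. This map does not depend on the $\omega_j$.

The function $U$ is sloped wherever $y\notin Z_{T-1}$. Indeed, if some $|z_i|>1/d$, then $U_0$ has constant slope $\pm1$ in $z_i$ on the ball, and the correction changes that slope by at most $1/2$. Otherwise $\chi=1$ on the ball. There $U$ equals $s\Phi(t,y)$ plus a function of $z$, and Lemma~\ref{lem:slope} applies.

Consequently, if $y(\theta)\notin Z_{T-1}$, then $f$ has derivative at least
\[
\lambda=\frac1{13200\,D^2d^3T}
\]
along a fixed unit vector, almost everywhere on $\Ball(\theta,6D)$. Lemma~\ref{lem:positive} and Eqn~\ref{eq:tail} then give $\|J_N(\theta)\|\ge\lambda/4-2e^{-D}$.

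Take $d=\lceil8(k+2)\log(1/\epsilon)\rceil$, and let $T$ be the largest integer for which $\lambda\ge8\epsilon$. For small $\epsilon$, the integer $T$ is of order $1/(d^5\epsilon)$, we have $e^{-d/8}\le\epsilon^{k+2}$, and
\begin{equation}\label{eq:goal}
\|J_N(\theta)\|\le\epsilon\quad\Longrightarrow\quad y(\theta)\in Z_{T-1}.
\end{equation}

Define $f^j$ and $\bar f^j$ like $f$, with $\Phi_j$ and $\bar\Phi_j$ in place of $\Phi$. They take values in $[1/4,3/4]$ and differ by at most $1/T$. Moreover $f^j(a)=f(a)$ whenever $y(a)\notin\bigcup_{i\ge j}Z_i$.

\subsection{Proof of Theorem~\ref{thm:lower}}

For (i) and (ii), a trajectory under any policy can be simulated by choosing a \emph{query} $a$ and observing a Bernoulli variable with mean $f(a)$. We count the output as a final query. We say that $a$ \emph{hits} $Z_i$ if $y(a)\in Z_i$. It suffices to bound the success probability averaged over the $\omega_j$.

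\paragraph{(i) Trajectories.} Let $m=\lfloor T^2/48\rfloor$, and suppose there are $Q\le mT/4$ queries. Consider a modified oracle with a counter $j$, initially $0$. On a query $a$, it first increases $j$ by one if $a$ hits $Z_j$. It then stops if $j=T$, and otherwise answers with mean $f^j(a)$.

Call a query a \emph{jump} if it hits some $Z_i$ whose index exceeds the counter before the query. Couple the two oracles through common uniform variables. Their answers agree until a jump occurs or the counter reaches $T$. By Eqn~\ref{eq:goal}, success under the true oracle requires one of these two events.

Fix $i$ and the position of a query in the run with the modified oracle. The event that the counter is below $i$ before this query depends only on $\omega_0,\dots,\omega_{i-1}$ and independent randomness. On that event, so does the query. By Eqn~\ref{eq:cone}, the probability of a jump is at most $QTe^{-d/8}\le\epsilon$.

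Next condition on $\omega_0,\dots,\omega_{j-1}$ and on the history up to the moment when the counter becomes $j$, before the pending answer. Then $\omega_j$ is still uniform. Until $Z_j$ is hit, the answers use $f^j$. If they used $\bar f^j$ instead, the next $m$ queries would hit $Z_j$ with probability at most $me^{-d/8}\le1/4$. These queries depend on at most $m$ further answers. For each $\omega_j$, the KL divergence between the two answer processes is at most
\[
m\cdot\frac{16}{3T^2}\le\frac18,
\]
so their total variation distance is at most $1/4$. Hence the counter stays at $j$ through the next $m$ queries with conditional probability at least $1/2$.

Call $j$ \emph{slow} if this happens or if $j$ is never reached. To reach $T$ within $Q$ queries, at most $T/4$ values can be slow. By the Azuma--Hoeffding inequality, this has probability at most $e^{-T/8}$. The success probability is therefore at most $\epsilon+e^{-T/8}<2/3$. Since $mT$ is of order $d^{-15}\epsilon^{-3}$, part (i) follows.

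\paragraph{(ii) Rounds.} Suppose there are at most $T-1$ rounds, numbered from $0$. Regard the output as round $T-1$. Consider the oracle that answers round $j$ with $f^j$. Under it, the queries of round $j$ depend only on $\omega_0,\dots,\omega_{j-1}$ and independent randomness. By Eqn~\ref{eq:cone}, the probability that some query in some round $j$ hits $\bigcup_{i\ge j}Z_i$ is at most
\[
(\epsilon^{-k}+1)Te^{-d/8}\le2\epsilon.
\]
Outside this event, the coupled run with the true oracle is identical, and its output misses $Z_{T-1}$. By Eqn~\ref{eq:goal} the algorithm then fails. So at least $T$ rounds are needed.

\paragraph{(iii) Tasks.} Take $D=H=1$, actions $a\in\{0,1\}$ with reward $a$, tasks $g\in[0,2\pi)$, and
\[
\pi_\theta(1|g)=\tfrac12+\tfrac18\cos(\theta-g).
\]
The first three derivatives of $\log\pi_\theta$ are bounded by $1$, and the score is bounded by $1/3$. For every $N$, we have $F_N(\theta,g)=\phi(\theta-g)$ for a periodic function $\phi$ with
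\[
\big|\phi(x)-\tfrac12-\tfrac18\cos x\big|\le\frac18\cdot\frac\eta3\le\frac1{96}.
\]
So $\hat\phi=\frac1{2\pi}\int_0^{2\pi}\phi(x)e^{-ix}dx$ satisfies $|\hat\phi|\ge\frac1{16}-\frac1{96}>\frac1{20}$.

Consider the two task densities $(1+30\epsilon\cos(g-g_0))/(2\pi)$, with $g_0\in\{0,\pi/2\}$. They give
\[
F_N(\theta)={\rm const}+30\epsilon\operatorname{Re}\big(\hat\phi\,e^{i(\theta-g_0)}\big).
\]
At every $\theta$, the squares of the two derivatives sum to $900\epsilon^2|\hat\phi|^2>2\epsilon^2$. Thus no output succeeds on both problems, and the two output laws must have total variation distance at least $1/3$. The problems differ only in the task law. For $30\epsilon\le1/2$, the two task laws have $\chi^2$ divergence at most $2(30\epsilon)^2$. With $B$ tasks, Pinsker's inequality gives $30\epsilon\sqrt B\ge1/3$, which proves (iii). \qed

\end{document}
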